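\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CC}{\mathbb{C}}
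\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\rk}{rk}

\title{Byzantine-Resilient Distributed Observers for LTI Systems\\ without Source Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed network of sensors must track the state of a linear time-invariant (LTI) system, although up to $f$ neighbors of each regular node are Byzantine. Mitra and Sundaram solved this problem on graphs that are strongly $(3f+1)$-robust with respect to the source nodes of each unstable eigenvalue, that is, the nodes that detect it alone. We show that no source nodes are needed. Strong $(2f+1)$-robustness with respect to the nodes that see each unstable \emph{eigenvector} is enough. Our observer uses only local knowledge and, with noiseless data and exact arithmetic, recovers the unstable part of the state in finite time. Its communication and computation are polynomial when the largest geometric multiplicity $g$ of an unstable eigenvalue is fixed. We determine exactly the networks on which it succeeds, and prove that no local algorithm that certifies its estimates succeeds on any other. If the adversary may also spend its budget on links, the $(2f+1)$ condition is necessary and sufficient over all deterministic algorithms. At robustness $(g+1)f+1$, a second observer has polynomial cost even when $g$ grows. A third observer tolerates bounded noise at robustness $2f+1$, given bounds on the noise, the initial state and the network size.
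\end{abstract}

\section{Introduction}
The sensors that monitor a large physical process are often simple devices, each of which sees only a few directions of the state. They can reconstruct the whole state by pooling information over a communication graph. Pooling also exposes them to attack, since a compromised node can lie both about its own measurements and about what it has heard from others.

Mitra and Sundaram \cite{MS} posed this problem for an LTI plant and an $f$-local Byzantine adversary. Their main result \cite[Theorem 6]{MS} is a fully distributed observer for graphs that are strongly $(3f+1)$-robust with respect to (w.r.t.) the \emph{source nodes} of every unstable eigenvalue. A source node must detect the entire eigenvalue by itself. When an eigenvalue has two independent eigenvectors, no scalar sensor can do so. For a target moving at constant velocity in the plane and watched by scalar sensors, the theorem therefore never applies, however many sensors and links there are. Our aim is to remove this restriction and to find the exact amount of redundancy that is needed.

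\textbf{Related Work:} When all measurements reach one location, $f$ sensor attacks can be tolerated exactly when the system remains observable after any $2f$ sensors are deleted \cite{fawzi,chong}. Mao, Mitra, Sundaram and Tabuada \cite{mao} compare this property with its source-node counterpart. The two agree when all geometric multiplicities equal one. In general, reconstruction is NP-hard and the property is coNP-complete to check.

In the distributed setting, the extensions of \cite{MS} to mobile agents \cite{mobile} and to trusted or diverse nodes \cite{trust} continue to rely on source nodes. Other filters include a min-switching rule \cite{an} and coordinate-wise trimmed means \cite{su}. General local constraints on a static unknown can be handled by resilient convex combinations \cite{wang,zhu}, but the required number of neighbors then grows with the product of $f$ and the dimension.

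For a single transmitted value, the certified propagation algorithm (CPA) \cite{koo,pelc} has an exact graph condition \cite{tseng}, which also governs resilient leader-follower consensus \cite{yuan}. Moreover, CPA is optimal among safe algorithms with local knowledge \cite{pps}. Our Condition \ref{cond} and Theorem \ref{thm:limits}(i) adapt these two results. Discarding a candidate once $f+1$ neighbors reject it is also a known idea. Versions of it appear in sensor fusion \cite{marzullo}, in set intersection \cite{liu}, and in testing finitely many hypotheses \cite{minrule}, where strong $(2f+1)$-robustness is imposed for each pair of hypotheses. Our difficulty is that the candidates form a continuum. The surviving ones form a union of affine subspaces whose number can multiply at every hop, and some of these subspaces are supplied by the adversary.

\textbf{Contributions:} Let $n$ be the state dimension, $N$ the number of nodes, and $g$ the largest geometric multiplicity of an unstable eigenvalue. Call a node a \emph{witness} of an eigenvector if its observation matrix does not annihilate that vector. We make three contributions.

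First, we prove that strong $(2f+1)$-robustness w.r.t. the witnesses of each unstable eigenvector is sufficient, as is the weaker Condition \ref{cond} (Theorem \ref{thm:main}). The nodes know neither the graph, nor $N$, nor the other sensors. In exact arithmetic, they recover the unstable part of the state of a noiseless plant within $3nN$ steps, at a cost polynomial in $n$ and $N$ for fixed $g$. The key observation is that the evidence against any false candidate is a union of at most $N$ hyperplanes. The nodes can shorten their messages so as to preserve every such union without knowing it. They do so with a weighted form of the kernelization of Langerman and Morin \cite{lm}.

Second, we prove matching lower bounds (Theorem \ref{thm:limits}). Condition \ref{cond} is necessary for every local algorithm that certifies its estimates. The $(2f+1)$ condition is necessary for every deterministic algorithm if links as well as nodes may be attacked.

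Third, we give two variants. At robustness $(g+1)f+1$, one affine subspace per node suffices, and the cost is polynomial even for unbounded $g$ (Theorem \ref{thm:single}). This threshold is sharp for voting rules that keep one subspace (Proposition \ref{prop:example}). Under the conditions of Theorem \ref{thm:main}, bounded noise can be tolerated with a proportional asymptotic error, provided the nodes know bounds on the noise, the initial state and $N$ (Theorem \ref{thm:noise}).

\textbf{Comparison with \cite{MS}:} A source node is a witness of every eigenvector of its eigenvalue. Theorem \ref{thm:main} thus covers every network covered by \cite[Theorem 6]{MS}. It also covers those of \cite[Theorem 7]{MS}, which reaches $2f+1$ by forbidding attacks during a design phase. The price is longer messages and exact equality tests. Theorem \ref{thm:single} shortens the messages, and Theorem \ref{thm:noise} dispenses with exact data. For $g=1$, the noiseless problem reduces to running CPA on the unstable coordinates of the initial state, so the substance of Theorem \ref{thm:main} lies in the case $g\ge2$.

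\textbf{Notation:} The graph $\cG=(\cV,\mathcal{E})$ has $N$ nodes, and $\cN_i=\{l:(l,i)\in\mathcal{E}\}$ is the set of neighbors from which $i$ receives messages. An eigenvalue $\lambda$, and any of its eigenvectors in $\CC^n\setminus\{0\}$, is \emph{unstable} if $|\lambda|\ge1$. A \emph{flat} is a non-empty affine subspace of $\CC^d$, encoded by at most $d$ equations. A \emph{hyperplane} is a flat of dimension $d-1$. A \emph{list} $\cF$ is a finite set of flats, and $\bigcup\cF$ is their union. Norms are Euclidean, and $*$ denotes conjugate transposition.

\section{System and Attack Model}
\textbf{System Model:} The plant and the measurements are
\begin{equation}\label{eq:plant}
\bx[k+1]=\bA\bx[k],\qquad \by_i[k]=\bC_i\bx[k],\quad i\in\cV,
\end{equation}
with $\bx[k]\in\mathbb{R}^n$ and real matrices $\bA,\bC_i$. We take each $\bC_i$ to have at most $n$ rows. We assume that $\bA$ has an unstable eigenvalue, since otherwise the zero estimate converges. A message sent at time $k$ can be used at time $k+1$.

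\textbf{Adversary Model:} An unknown set $\cA\subsetneq\cV$ of nodes is Byzantine. These nodes are omniscient, may collude, and may send anything or nothing on each outgoing edge. The nodes in $\cR=\cV\setminus\cA$ are \emph{regular}. An edge is \emph{clean} at time $k$ if it starts at a regular node and delivers that node's message unchanged.

\begin{definition}[Attack models]
In the \emph{$f$-local model} of \cite{MS}, links are reliable and $\cA$ is $f$-local, meaning that $|\cN_i\cap\cA|\le f$ for all $i\in\cR$. In the \emph{mixed model}, the adversary may also alter or drop messages on edges that it chooses anew at each step, provided that at most $f$ edges into each regular node are not clean at any step.
\end{definition}

\begin{problem}\label{prob}
Design update and message rules whose estimates satisfy $\|\hat\bx_i[k]-\bx[k]\|\to0$ for all $i\in\cR$, for every initial state and every admissible attack.
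\end{problem}

As in \cite{MS}, all algorithms are causal, synchronous and deterministic. We count exact arithmetic operations and equality tests at unit cost, and treat the spectral data of $\bA$ as precomputed.

\begin{definition}[Local and certifying algorithms]
An algorithm is \emph{local} if the program of node $i$ depends only on $\bA$, $\bC_i$, $f$ and the edges incident to $i$. It is \emph{certifying} if nodes can raise a flag and, on every network and under every $f$-local attack, the error of each regular node that raises its flag tends to zero. It \emph{succeeds} on a network if all regular nodes raise their flags in every execution on that network.
\end{definition}

A node that runs a certifying algorithm thus learns that its estimate can be trusted without assuming anything about the remote topology.

\section{Fundamental Limitations}
\begin{definition}[Witness set]
The witness set of an unstable eigenvector $\bv$ is $\cS(\bv)=\{i\in\cV:\bC_i\bv\ne0\}$.
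\end{definition}

By the PBH test, the set $\cS_\lambda$ of source nodes of $\lambda$ is the intersection of the sets $\cS(\bv)$ over all eigenvectors $\bv$ of $\lambda$. It can be empty even when every $\cS(\bv)$ contains nearly all nodes.

\begin{definition}[Robustness]
A graph is \emph{strongly $r$-robust w.r.t. $\cS$} \cite{MS} if every non-empty node set $\cY$ disjoint from $\cS$ contains a node with at least $r$ neighbors outside $\cY$. The network is \emph{eigenvector $r$-robust} if $\cG$ is strongly $r$-robust w.r.t. $\cS(\bv)$ for every unstable eigenvector $\bv$.
\end{definition}

\begin{condition}\label{cond}
For every $f$-local set $\cA$ and every unstable eigenvector $\bv$, the subgraph induced by $\cR=\cV\setminus\cA$ is strongly $(f+1)$-robust w.r.t. $\cS(\bv)\cap\cR$.
\end{condition}

Strong robustness is preserved when $\cS$ grows or $r$ decreases. Eigenvector $(2f+1)$-robustness implies Condition \ref{cond}, because a regular node with $2f+1$ neighbors outside $\cY$ has at least $f+1$ regular neighbors outside $\cY$.

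\begin{theorem}\label{thm:limits}
\begin{itemize}
\item[(i)] If Condition \ref{cond} fails, then no local certifying algorithm succeeds on the network, even if every node is also given $N$ and all the matrices $\bC_l$.
\item[(ii)] If the network is not eigenvector $(2f+1)$-robust, then no algorithm solves Problem \ref{prob} in the mixed model, even if every node knows the whole network.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts, the failure of the condition provides an unstable eigenvector $\bv$ and a non-empty set $\cY$ disjoint from $\cS(\bv)$. Since $\|\bA^k\bv\|\ge\|\bv\|$, some $\eta\in\{\operatorname{Re}\bv,\operatorname{Im}\bv\}$ has $\bA^k\eta\not\to0$. The matrices are real, so $\bC_i\bA^k\eta=0$ for all $i\in\cY$ and all $k$. We build an execution $\sigma$ with $\bx[0]=0$ and an execution $\sigma'$ with $\bx[0]=\eta$ that look the same to $\cY$. Both are defined by simultaneous induction on time. This is possible because a regular node's message depends only on its measurements and on earlier messages.

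(i) Here there is an $f$-local set $\cA$ such that $\cY\subseteq\cR$ and each node of $\cY$ has at most $f$ neighbors in $\cX=\cR\setminus\cY$. Obtain $\cG'$ from $\cG$ by deleting all edges from $\cX$ to $\cA$. Then $\cX$ is $f$-local in $\cG'$, and the nodes of $\cY$ run the same programs in both graphs. Run $\sigma$ on $\cG$ with adversarial set $\cA$, and $\sigma'$ on $\cG'$ with adversarial set $\cX$. In each execution, the adversaries send to $\cY$ what they send, as regular nodes, in the other one. By induction, the nodes of $\cY$ have identical histories in the two executions.

If the algorithm succeeds on $\cG$, these nodes raise their flags in $\sigma$, and hence in $\sigma'$. Their common estimates must then track both $0$ and $\bA^k\eta$, which is impossible.

(ii) Here each node of $\cY$ has at most $2f$ incoming edges from outside $\cY$. Split these edges into sets $\mathcal{E}_1$ and $\mathcal{E}_2$, each with at most $f$ edges into any node. Take $\cA=\emptyset$. In $\sigma$, replace the messages on $\mathcal{E}_1$ by those sent in $\sigma'$. In $\sigma'$, replace the messages on $\mathcal{E}_2$ by those sent in $\sigma$. The histories of $\cY$ again coincide, so its estimates fail to converge in one of the executions.
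\end{proof}

\section{Resilient Distributed State Estimation}
\subsection{Preliminaries}
We first split Problem \ref{prob} into static problems of dimension at most $g$. Write the minimal polynomial of $\bA$ as $\mu=\mu_S\mu_U$, where $\mu_S$ has only stable roots and
\[
\mu_U(t)=\prod_{s=1}^{\nu}(t-\lambda_s),\qquad |\lambda_s|\ge1 .
\]
Roots are repeated according to multiplicity, and $\nu\le n$. Choose real polynomials $a,b$ with $a\mu_S+b\mu_U=1$, and set $\bQ=a(\bA)$ and $\bP=\bQ\mu_S(\bA)$. Then $\bP$ is the spectral projector onto the unstable subspace, so $(\bI-\bP)\bx[k]\to0$ exponentially.

Put $\pi_0=\mu$ and $\pi_s(t)=\pi_{s-1}(t)/(t-\lambda_s)$. Let the columns of $\bB_s$ be an orthonormal basis of $\ker(\bA-\lambda_s\bI)$, whose dimension is $d_s\le g$. Let $\bK_s$ be the Moore--Penrose inverse of $\bA-\lambda_s\bI$. All nodes make the same choices, which depend only on $\bA$. Define
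\[
\xi_s=\pi_s(\bA)\bx[0],\qquad \theta_s=\bB_s^*\xi_s\in\CC^{d_s}.
\]

\begin{lemma}\label{lem:reduce}
We have $\xi_0=0$, $\bP\bx[0]=\bQ\xi_\nu$, and
\begin{equation}\label{eq:xi}
\xi_s=\bK_s\xi_{s-1}+\bB_s\theta_s,\qquad 1\le s\le\nu .
\end{equation}
From $\by_i[0],\dots,\by_i[n-1]$ and $\theta_1,\dots,\theta_{s-1}$, node $i$ can compute the flat $L_{i,s}=\theta_s+\ker(\bC_i\bB_s)$.
\end{lemma}

\begin{proof}
The first two identities hold because $\mu(\bA)=0$ and $\pi_\nu=\mu_S$. Equation \eqref{eq:xi} follows from $(\bA-\lambda_s\bI)\xi_s=\xi_{s-1}$ and $\bK_s(\bA-\lambda_s\bI)=\bI-\bB_s\bB_s^*$. For $s\ge1$, write $\pi_s(t)=\sum_{r<n}\pi_{s,r}t^r$ and put
\begin{equation}\label{eq:ytilde}
\tilde\by_{i,s}=\sum_{r<n}\pi_{s,r}\by_i[r].
\end{equation}
Then $\tilde\by_{i,s}=\bC_i\xi_s$. Hence $L_{i,s}=\{z:\bC_i\bB_sz=\tilde\by_{i,s}-\bC_i\bK_s\xi_{s-1}\}$, and $\xi_{s-1}$ is known from \eqref{eq:xi}.
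\end{proof}

We call the task of finding $\theta_s$ \emph{stage $s$}.

\subsection{List-Voting Based Resilient Estimation}
Suppose node $i$ holds a set $L\subseteq\CC^d$ and receives a set $Z_l\subseteq\CC^d$ from each neighbor $l$. Define
\[
\vote(L;(Z_l))=\{z\in L:\ z\notin Z_l\text{ for at most $f$ neighbors }l\}.
\]

\begin{lemma}\label{lem:vote}
Let $T=\vote(L;(Z_l))$.
\begin{itemize}
\item[(a)] If $\theta\in L$, and $\theta\in Z_l$ for every clean edge $(l,i)$ into the regular node $i$, then $\theta\in T$.
\item[(b)] If a set $W$ contains $L$, or contains $Z_l$ for $f+1$ neighbors $l$, then $T\subseteq W$.
\item[(c)] Suppose $L$ is a flat and the $Z_l$ are unions of lists with $M$ flats in total. Then $T$ is the union of a list of at most $(M+1)^d$ flats, computable in $(M+N+1)^{O(d)}$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are immediate from the definition. For (c), form all non-empty intersections of $L$ with at most $d$ received flats. Keep such an intersection if, for all but at most $f$ neighbors, it lies in a member of that neighbor's list. Every kept flat lies in $T$.

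Conversely, let $z\in T$, and intersect $L$ with all received flats through $z$. At most $d$ of these intersections lower the dimension, and the rest change nothing. The result is therefore one of the flats formed above. It contains $z$ and is kept.
\end{proof}

Iterating (c) gives no polynomial bound on the length of the lists. Nor can a node simply drop flats, since it might drop the true value. The next lemma shortens a list by enlarging its union.

\begin{lemma}\label{lem:comp}
Given an integer $D\ge1$ and a non-empty list $\cF$ in $\CC^d$, one can compute in $|\cF|(D+1)^{O(d^2)}$ operations a list $\comp_D(\cF)$ such that:
\begin{itemize}
\item[(a)] it has at most $D^d$ members;
\item[(b)] its union contains $\bigcup\cF$;
\item[(c)] its union lies in every union $W$ of at most $D$ hyperplanes that contains $\bigcup\cF$.
\end{itemize}
\end{lemma}

\begin{proof}
Relative to a current list, define the \emph{load} of any flat $F$ as the sum of $D^{\dim E}$ over the members $E\subseteq F$. Call $F$ \emph{overloaded} if its load exceeds $D^{\dim F}$. A \emph{merge} selects an overloaded flat $F$ of least dimension and replaces all the members contained in it by $F$. Starting from the empty list, insert the members of $\cF$ one at a time. After each insertion, merge until no flat is overloaded.

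An overloaded flat contains at least two members. Each merge therefore shortens the list, and there are at most $|\cF|$ merges in total. When no flat is overloaded, the load of $\CC^d$ is at most $D^d$, which gives (a). Merges only enlarge the union, which gives (b).

For (c), suppose that $W$ contains all current members, and let $F$ be selected for a merge. It suffices to show that $F\subseteq W$. Since $\CC$ is infinite, each member lies in a single hyperplane $H$ of $W$. Suppose that none of these hyperplanes contains $F$. Then each $F\cap H$ is empty or is a flat of dimension $\dim F-1$. By the choice of $F$, such a flat has load at most $D^{\dim F-1}$. Summing over the hyperplanes bounds the load of $F$ by $D^{\dim F}$, a contradiction.

Finally, an overloaded flat of least dimension equals the affine hull of the members it contains, since that hull is also overloaded. It is thus the hull of at most $d+1$ members. The current list never has more than $D^d+1$ members, so exhaustive search finds such a flat, or shows that there is none, in $(D+1)^{O(d^2)}$ operations.
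\end{proof}

We can now state the List-Voting based Resilient Estimation (LVRE) algorithm. It uses the clock as the parameter $D$, so the nodes need not know $N$. Each regular node $i$ records its first $n$ measurements. At each time $k\ge n$, it does the following for its first undecided stage $s$.
\begin{itemize}
\item[1)] For each neighbor $l$, let $Z_l$ be the union of the stage-$s$ list in the message of time $k-1$ from $l$. If that list is missing, malformed, or longer than $k^{d_s}$, put $Z_l=\CC^{d_s}$.
\item[2)] Compute $\vote(L_{i,s};(Z_l))$ as a list, and apply $\comp_k$ to it.
\item[3)] Transmit the result as the stage-$s$ list. If it consists of one point, decide that this point is $\theta_s$.
\end{itemize}
After deciding a stage, the node transmits the decided point as its list for that stage at every later time. Its estimate is zero until all $\nu$ stages are decided. It then raises its flag, computes $\xi_\nu$ from \eqref{eq:xi}, and outputs $\hat\bx_i[k]=\bA^k\bQ\xi_\nu$.

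\section{Analysis of the Estimation Strategy}
We first show that a decision is never wrong, whatever the graph.

\begin{lemma}\label{lem:safe}
On every network and in both attack models, the union of each stage-$s$ list sent by a regular node contains $\theta_s$. Every decision is correct, and LVRE is local and certifying.
\end{lemma}

\begin{proof}
We use induction on time. Earlier decisions are correct, so the node computes $L_{i,s}$ correctly, and $\theta_s\in L_{i,s}$. On a clean edge, $Z_l$ is either $\CC^{d_s}$ or the union of a regular node's list, and so contains $\theta_s$. Lemmas \ref{lem:vote}(a) and \ref{lem:comp}(b) complete the induction. By Lemma \ref{lem:reduce}, a node that has raised its flag outputs $\bP\bx[k]$.
\end{proof}

The next notion plays the role of the acyclic subgraphs in \cite{MS}. It is used only in the analysis, and the nodes never construct it.

\begin{definition}[$\cS$-ordering]
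Given an execution and a set $\cS\subseteq\cV$, an \emph{$\cS$-ordering} is an ordering of $\cR$ in which every node outside $\cS$ has, at every time-step, at least $f+1$ clean edges from earlier nodes.
\end{definition}

\begin{theorem}\label{thm:conv}
Consider an execution of LVRE that has an $\cS(\bv)$-ordering for every unstable eigenvector $\bv$. Then all regular nodes decide all stages before time $\max\{n,N\}+\nu N$.
\end{theorem}

\begin{proof}
Suppose all regular nodes have decided the stages preceding $s$ before a time $k_0\ge\max\{n,N\}$. It suffices to show that they all decide stage $s$ before time $k_0+N$.

Fix $z\ne\theta_s$. Then $\bv=\bB_s(z-\theta_s)$ is an unstable eigenvector. For each $j\in\cS(\bv)$, choose a row $c_j$ of $\bC_j\bB_s$ with $c_j(z-\theta_s)\ne0$, and set
\[
W=\bigcup_{j\in\cS(\bv)}\{\zeta:\ c_j(\zeta-\theta_s)=0\}.
\]
This is a union of at most $N$ hyperplanes. It misses $z$, and it contains $L_{j,s}$ for every $j\in\cS(\bv)$. Take an $\cS(\bv)$-ordering. Its first node is a witness, so $\theta_s\in W$.

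We claim that at every time $k\ge k_0+m-1$, the $m$-th node $i$ of the ordering sends a stage-$s$ list whose union lies in $W$. We use induction on $m$. If $i$ decided stage $s$ before time $k$, its list is the point $\theta_s$. Otherwise it performs steps 1--3 for stage $s$, and there are two cases.
\begin{itemize}
\item If $i\in\cS(\bv)$, then $L_{i,s}\subseteq W$.
\item If $i\notin\cS(\bv)$, then the lists of time $k-1$ from $f+1$ earlier nodes reach it over clean edges. They pass the length test by Lemma \ref{lem:comp}(a), and their unions lie in $W$ by induction.
\end{itemize}
In both cases the vote lies in $W$, by Lemma \ref{lem:vote}(b). Since $k\ge N$, Lemma \ref{lem:comp}(c) shows that the compressed list stays in $W$. This proves the claim.

At time $k_0+N-1$, therefore, no regular node's stage-$s$ list covers $z$. This time does not depend on $z$, although $W$ and the ordering do. By Lemma \ref{lem:safe}, every such list is the single point $\theta_s$, so every regular node has decided.
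\end{proof}

\section{Feasible Graph Topologies}
Fix an attack model. In the $f$-local model, call $\cS\subseteq\cV$ \emph{spreading} if, for every $f$-local set $\cA$, the subgraph induced by $\cR$ is strongly $(f+1)$-robust w.r.t. $\cS\cap\cR$. In the mixed model, call $\cS$ spreading if $\cG$ is strongly $(2f+1)$-robust w.r.t. $\cS$.

\begin{lemma}\label{lem:order}
If $\cS$ is spreading, then every execution has an $\cS$-ordering.
\end{lemma}

\begin{proof}
In the $f$-local model, place $\cS\cap\cR$ first. As long as some regular nodes remain, robustness applied to the set of remaining nodes yields one with $f+1$ neighbors already placed. Append it and repeat. In the mixed model, order all of $\cV$ in the same way with threshold $2f+1$, and then delete $\cA$. At each step, at most $f$ of a regular node's edges from earlier nodes are not clean.
\end{proof}

We now combine these results into our main theorem.

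\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:plant} on a directed graph $\cG$.
\begin{itemize}
\item[(i)] In the $f$-local model, LVRE solves Problem \ref{prob} if Condition \ref{cond} holds, and in particular if the network is eigenvector $(2f+1)$-robust. A local certifying algorithm that succeeds on the network exists if and only if Condition \ref{cond} holds.
\item[(ii)] In the mixed model, Problem \ref{prob} is solvable if and only if the network is eigenvector $(2f+1)$-robust. In that case LVRE solves it.
\end{itemize}
Under the respective conditions, $\hat\bx_i[k]=\bP\bx[k]$ for all $i\in\cR$ and all $k\ge\max\{n,N\}+\nu N$. Each message of a regular node has at most $(3nN)^g$ flats and $n$ points, and each step takes $(3nN)^{O(g^2)}$ operations.
\end{theorem}

\begin{proof}
Each condition says that all witness sets are spreading in the corresponding model. Lemma \ref{lem:order}, Theorem \ref{thm:conv} and Lemma \ref{lem:safe} then give sufficiency and the time bound. Theorem \ref{thm:limits} gives necessity.

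Steps 1--3 are executed only for $k<\max\{n,N\}+\nu N\le3nN$. A node thus sends a list of at most $(3nN)^g$ flats and accepts at most $M=N(3nN)^g$ flats. The operation count follows from Lemmas \ref{lem:vote}(c) and \ref{lem:comp}.
\end{proof}

\begin{remark}
In two cases, eigenvector $(2f+1)$-robustness is necessary for all algorithms even in the $f$-local model. If $f=0$, the two models coincide. If $\cG$ is complete, the condition can fail only when some $\cS(\bv)\ne\cV$ has at most $2f$ nodes, and then no algorithm exists by \cite[Proposition 1]{MS}. One observer is therefore optimal both without attacks and with all-to-all communication. The source-node hypothesis is not necessary in either case.
\end{remark}

The cost of LVRE has $g$ in the exponent. More redundancy removes this dependence.

\begin{theorem}\label{thm:single}
Suppose that each unstable eigenvalue $\lambda$, of geometric multiplicity $d$, satisfies one of the following:
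\begin{itemize}
\item[(a)] $\cG$ is strongly $((d+1)f+1)$-robust w.r.t. $\cS(\bv)$ for every eigenvector $\bv$ of $\lambda$;
\item[(b)] $\cG$ is strongly $(2f+1)$-robust w.r.t. $\cS_\lambda$.
\end{itemize}
Then, in both attack models, a local certifying algorithm achieves $\hat\bx_i[k]=\bP\bx[k]$ for all $i\in\cR$ and $k\ge n+\nu(gN+1)$. Its messages have $O(gn)$ scalars. Its work per step is bounded by a polynomial in $n$ and $N$ whose degree does not depend on $g$ or $f$.
\end{theorem}

The algorithm and the proof are in Appendix \ref{app:single}. Case (b) includes all networks covered by \cite[Theorem 6]{MS}. Our next result shows that the conditions of Theorem \ref{thm:main} remain sufficient when the data are noisy.

\begin{theorem}\label{thm:noise}
Replace \eqref{eq:plant} by
\[
\bx[k+1]=\bA\bx[k]+\mathbf{w}[k],\qquad \by_i[k]=\bC_i\bx[k]+\mathbf{e}_i[k],\qquad \|\mathbf{w}[k]\|,\ \|\mathbf{e}_i[k]\|\le\epsilon .
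\]
Assume Condition \ref{cond} in the $f$-local model, or eigenvector $(2f+1)$-robustness in the mixed model. Suppose that, besides their local data, the nodes know $\epsilon>0$, a bound on $\|\bx[0]\|$, and an integer $D\ge N$. Then there is an observer whose messages consist of at most $\binom{D+g}{g}$ vectors of at most $g$ complex entries, and for which
\[
\limsup_{k\to\infty}\|\hat\bx_i[k]-\bx[k]\|\le\gamma\epsilon\qquad\text{for all } i\in\cR .
\]
The constant $\gamma$ depends only on $\bA$, the matrices $\bC_l$, $\cG$, $f$ and $D$.
\end{theorem}

The proof is in Appendix \ref{app:noise}. The constant it gives is very large, and we claim no bound on the local computation of this observer.

\textbf{Applicability of the Approach:} Although there can be infinitely many eigenvector directions, only a limited number of witness sets need to be tested.

\begin{proposition}
For fixed $g$, eigenvector $r$-robustness can be checked in a number of operations polynomial in $n$ and $N$.
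\end{proposition}

\begin{proof}
Fix $s$. For $J\subseteq\cV$, let $U_J=\bigcap_{i\in J}\ker(\bC_i\bB_s)$, with $U_\emptyset=\CC^{d_s}$. Let $\cS^J$ be the set of nodes $i$ for which $\bC_i\bB_s$ does not vanish on $U_J$. We show that the witness sets of the eigenvectors of $\lambda_s$ are exactly the sets $\cS^J$ with $|J|\le d_s-1$ and $U_J\ne\{0\}$.

If $U_J\ne\{0\}$, then a non-zero $u\in U_J$ outside finitely many proper subspaces has $\cS(\bB_su)=\cS^J$. Conversely, given $u\ne0$, put $J'=\cV\setminus\cS(\bB_su)$. Then $u\in U_{J'}$ and $\cS^{J'}=\cS(\bB_su)$. Keeping only the intersections that lower the dimension gives $J\subseteq J'$ with $U_J=U_{J'}$ and $|J|\le d_s-1$.

There are thus at most $n(N+1)^{g-1}$ sets to test. As in \cite{MS}, each is tested by repeatedly adding any node that has $r$ neighbors in the current set, and checking that all nodes are reached.
\end{proof}

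We make no such claim for Condition \ref{cond}, or for unbounded $g$; compare the hardness results of \cite{mao}.

\section{An Example}
Let $g\ge2$, $f\ge1$ and $\bA=2\bI_g$. There is one stage, and with $\bB_1=\bI$ its unknown is $\theta=\bx[0]$. Choose real rows $c_{a,b}$, for $1\le a\le g$ and $0\le b\le g$, any $g$ of which are linearly independent. For each $a$, form two groups of $(g+1)f$ nodes. The group $\mathcal{P}_a$ has $f$ sensors with observation matrix $c_{a,b}$ for each $b$. The nodes of $\mathcal{Q}_a$ have no measurements. Each node of $\mathcal{P}_a$ transmits to all of $\mathcal{Q}_a$, and each node of $\mathcal{Q}_a$ transmits to all other nodes of the network.

This network has no source nodes, so the observer of \cite{MS} does not apply to it. It also shows why LVRE uses lists. A \emph{single-flat rule} is one in which node $i$ keeps and sends one flat $F_i$, initially $L_{i,1}$, and at each step replaces it by a flat containing $\vote(F_i;(Z_l))$. Here $Z_l$ is the flat received from $l$, or the whole space if none arrives. The algorithm of Theorem \ref{thm:single} is of this kind.

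\begin{proposition}\label{prop:example}
The network above is eigenvector $(g+1)f$-robust, and LVRE solves Problem \ref{prob} on it. However, there is an $f$-local attack under which no single-flat rule ever reduces a regular node's flat to a point.
\end{proposition}

\begin{proof}
A non-zero $\bv$ is annihilated by at most $g-1$ of the rows, so $\mathcal{P}_a\subseteq\cS(\bv)$ for some $a$. Let $\cY$ be non-empty and disjoint from $\cS(\bv)$. If $\cY$ meets $\mathcal{Q}_a$, one of its nodes hears all of $\mathcal{P}_a$. Otherwise, each of its nodes hears all of $\mathcal{Q}_a$. This proves robustness. Since $(g+1)f\ge2f+1$, Theorem \ref{thm:main} applies.

Now let the sensors with rows $c_{a,0}$, $1\le a\le g$, be adversarial and silent. They form an $f$-local set. We show by induction that $F_i\supseteq L_{i,1}$ for every regular node. A regular sensor receives only the whole space, so it cannot shrink its flat. For a node of $\mathcal{Q}_a$ and each $b'\in\{1,\dots,g\}$, consider the line
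\[
\{z:\ c_{a,b}(z-\theta)=0\ \text{ for all } b\in\{1,\dots,g\}\setminus\{b'\}\}.
\]
Its points can be rejected only by the $f$ sensors with row $c_{a,b'}$, so it lies in the vote. These $g$ lines pass through $\theta$ and have independent directions. The only flat that contains them is $\CC^g$.
\end{proof}

For $g=2$ and $f=1$, the network has twelve nodes. Under the above attack, LVRE has each node of $\mathcal{Q}_a$ transmit the two lines that it received from $\mathcal{P}_a$. The pairs of lines for $a=1$ and $a=2$ meet only at $\theta$, so all regular nodes decide one step later.

\section{Conclusions}
We replaced strong $(3f+1)$-robustness w.r.t. source nodes by strong $(2f+1)$-robustness w.r.t. witness sets, while keeping the observer local and, for fixed $g$, of polynomial cost. The observer succeeds on every network on which any local certifying algorithm does. In the mixed model, it works on every network on which the problem is solvable.

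Our lower bounds leave room, in the $f$-local model, for algorithms that know more of the graph or do not certify their estimates. We also leave open whether messages polynomial in both $g$ and $N$ suffice for convergence in polynomially many steps at robustness $2f+1$, and how small the noise gain can be made.

\appendix
\section{Proof of Theorem \ref{thm:single}}\label{app:single}
It suffices to treat the mixed model, which contains the $f$-local one.

\textbf{The algorithm.} We keep the stages, the retransmission of decided points and the output of LVRE. In stage $s$, node $i$ holds one flat $F_i$, initially $L_{i,s}$. Let $Z_l$ be the stage-$s$ flat in the previous step's message from $l$, or the whole space if that flat is missing or malformed. At each step the node proceeds as follows.
\begin{itemize}
\item[1)] If $f+1$ of the $Z_l$ are the same point, replace $F_i$ by that point.
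\item[2)] Otherwise, for each $l$ with $F_i\not\subseteq Z_l$, choose an affine function that vanishes on $Z_l$ but not on all of $F_i$. Let $h_l$ be its restriction to $F_i$. For a set $J$ of such neighbors, let $\rk J$ be the dimension of the span of $\{h_l:l\in J\}$. Call $J$ \emph{redundant} if
\[
|J|>f\cdot\rk J .
\]
If a redundant set exists, choose an inclusion-minimal one and replace $F_i$ by $\{z\in F_i:h_l(z)=0\text{ for all }l\in J\}$.
\item[3)] Transmit $F_i$, and decide if it is a point.
\end{itemize}
For sets of rank one, step 2 is the acceptance rule of CPA.

\textbf{Correctness of decisions.} We show that every $z\in\vote(F_i;(Z_l))$ survives the update. In step 1, $z$ belongs to at least one of the $f+1$ equal flats, so it is the adopted point. In step 2, let $J'=\{l\in J:h_l(z)=0\}$, so that $|J'|\ge|J|-f$. Suppose $J'\ne J$. Every function in the span of $\{h_l:l\in J'\}$ vanishes at $z$, so $\rk J'\le\rk J-1$. Hence
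\[
|J'|\ge|J|-f>f(\rk J-1)\ge f\cdot\rk J',
\]
which contradicts the minimality of $J$. Thus $J'=J$, and $z$ survives. By Lemma \ref{lem:vote}(a) and induction on time, the stage-$s$ flats of regular nodes contain $\theta_s$ on every network. All decisions are therefore correct, and the flats never grow.

\textbf{Termination.} Suppose all regular nodes decide the earlier stages before time $k_0\ge n$. From time $k_0$ on, they all transmit stage-$s$ flats.

In case (a), suppose that at a time $k\ge k_0$ these flats are not all points. Let $F$ be one of largest dimension, and let $\cY$ be the set of regular nodes whose flat is $F$. Choose $u\ne0$ parallel to $F$. For $i\in\cY$ we have $F\subseteq L_{i,s}$, so $\cY$ is disjoint from $\cS(\bB_su)$. Some $i\in\cY$ therefore has $(d+1)f+1$ neighbors outside $\cY$, and at least $df+1$ of the corresponding edges are clean.

The flats on these clean edges differ from $F$ and have no larger dimension, so none contains $F$. Their functions $h_l$ vanish at $\theta_s$, and hence span a space of dimension at most $\dim F\le d$. These neighbors form a redundant set. Whichever of steps 1 and 2 applies, the flat of $i$ loses a dimension at time $k+1$. The dimensions sum to at most $gN$ at time $k_0$, so all regular nodes decide by time $k_0+gN$.

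In case (b), $L_{i,s}$ is a point for each $i\in\cS_{\lambda_s}$. Take an $\cS_{\lambda_s}$-ordering from Lemma \ref{lem:order}. By step 1 and induction, its $m$-th node decides by time $k_0+m-1$. In both cases a stage takes at most $gN+1$ steps.

\textbf{Complexity.} A message has one flat and at most $\nu$ points, and so $O(gn)$ scalars. It remains to find a minimal redundant set. For $f=0$, any single $h_l$ will do. For $f\ge1$ we use Edmonds' matroid partition theorem \cite{edmonds}: a finite family of vectors can be partitioned into at most $f$ linearly independent subfamilies if and only if $|J|\le f\cdot\rk J$ for every subfamily $J$. His algorithm decides this with polynomially many independence tests. We can thus test whether a family contains a redundant set. If it does, delete elements one at a time as long as this property is preserved. What remains is a minimal redundant set. \qed

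\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
We replace unions of hyperplanes by sublevel sets of polynomials. Let $\mathbb{P}_D$ be the space of polynomials of degree at most $D$ on $\CC^d$, where $d\le g$. Its dimension is at most $M=\binom{D+g}{g}$. For points $z_1,\dots,z_q$, define the closed set
\[
\hull(z_1,\dots,z_q)=\Big\{z:\ |p(z)|\le\sum_{r=1}^q|p(z_r)|\ \text{ for all }p\in\mathbb{P}_D\Big\}.
\]
The next lemma is the classical maximal-determinant construction of Fekete points, which also underlies barycentric spanners \cite{ak}.

\begin{lemma}\label{lem:fekete}
Every non-empty compact set $X\subseteq\CC^d$ lies in the hull of at most $M$ of its points.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_q$ be a basis of the restrictions of $\mathbb{P}_D$ to $X$. Choose $z_1,\dots,z_q\in X$ to maximize $|\det(p_a(z_r))|$. The maximum is positive by linear independence. For $z\in X$, Cramer's rule and maximality give coefficients $|\alpha_r|\le1$ such that $p(z)=\sum_r\alpha_rp(z_r)$ for all $p\in\mathbb{P}_D$.
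\end{proof}

\textbf{The observer.} Divide time into epochs of length $\tau=n+\nu D$. At the start $k_0$ of an epoch, each regular node $i$ holds a vector $\bar\bx_i$ and a radius $\rho_i$ with
\begin{equation}\label{eq:ball}
\|\bar\bx_i-\bP\bx[k_0]\|\le\rho_i .
\end{equation}
Initially $\bar\bx_i=0$, and $\rho_i$ comes from the bound on $\|\bx[0]\|$. During the epoch, the node outputs $\hat\bx_i[k]=\bA^{k-k_0}\bar\bx_i$.

Define $\xi_s$ and $\theta_s$ from $\bx[k_0]$ in place of $\bx[0]$. Form $\tilde\by_{i,s}$ as in \eqref{eq:ytilde} from the first $n$ measurements of the epoch. Then $\|\tilde\by_{i,s}-\bC_i\xi_s\|\le\kappa_i\epsilon$, where $\kappa_i$ can be computed from $\bA$ and $\bC_i$. Since $\mu_S$ divides $\pi_s$ and $\mu_S(\bA)(\bI-\bP)=0$, we also have $\theta_s=\bB_s^*\pi_s(\bA)\bP\bx[k_0]$.

The rest of the epoch consists of $\nu$ stages of $D$ steps each. Node $i$ enters stage $s$ with an estimate $\hat\xi_{i,s-1}$ and a bound $\delta_{i,s-1}\ge\|\hat\xi_{i,s-1}-\xi_{s-1}\|$, both zero for $s=1$. Let $L_i$ be the set of all $z\in\CC^{d_s}$ such that
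\begin{align*}
\|z-\bB_s^*\pi_s(\bA)\bar\bx_i\|&\le\|\pi_s(\bA)\|\rho_i,\\
\|\bC_i(\bB_sz+\bK_s\hat\xi_{i,s-1})-\tilde\by_{i,s}\|&\le\kappa_i\epsilon+\|\bC_i\bK_s\|\delta_{i,s-1}.
\end{align*}
This set is compact, and it contains $\theta_s$ by \eqref{eq:xi} and \eqref{eq:ball}.

At step $t$ of the stage, the node forms a set $X_i^t$ and transmits the points that Lemma \ref{lem:fekete} gives for it. It takes $X_i^1=L_i$ and, for $t\ge2$, $X_i^t=\vote(L_i;(Z_l))$. Here $Z_l$ is the hull of the points in the message of step $t-1$ from $l$. If that message does not consist of between $1$ and $M$ points, $Z_l$ is the whole space. By induction and Lemmas \ref{lem:vote}(a) and \ref{lem:fekete}, each $X_i^t$ is compact and contains $\theta_s$. The node then picks $\hat\theta\in X_i^D$ and sets
\[
\hat\xi_{i,s}=\bK_s\hat\xi_{i,s-1}+\bB_s\hat\theta,\qquad
\delta_{i,s}=\|\bK_s\|\delta_{i,s-1}+\operatorname{diam}X_i^D .
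\]
This bound is valid by \eqref{eq:xi}. At the end of the epoch, the node sets
\[
\bar\bx_i\leftarrow\bA^\tau\bQ\operatorname{Re}\hat\xi_{i,\nu},\qquad
\rho_i\leftarrow\|\bA^\tau\bQ\|\delta_{i,\nu}+\epsilon\sum_{r<\tau}\|\bA^r\bP\|,
\]
which restores \eqref{eq:ball} at time $k_0+\tau$.

\textbf{Analysis of one stage.} Write $\lesssim$ for an inequality up to a factor that depends only on $\bA$, the $\bC_l$, $\cG$, $f$ and $D$. Put
\[
\rho=\max\{\epsilon,\max_{i\in\cR}\rho_i\},\qquad \delta_s=\max\{\epsilon,\max_{i\in\cR}\delta_{i,s}\}.
\]
Since $\theta_s\in L_i$, there is a constant $h>0$ of the same kind such that, for all $i\in\cR$, $\zeta\in L_i$ and $j\in\cV$,
\begin{equation}\label{eq:bounds}
\|\bC_j\bB_s(\zeta-\theta_s)\|\le h\rho,\qquad \|\bC_i\bB_s(\zeta-\theta_s)\|\le h\delta_{s-1}.
\end{equation}
Spreading sets are non-empty, and every witness set is spreading. The continuous function
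\[
u\mapsto\max_{\cS\text{ spreading}}\ \min_{j\in\cS}\|\bC_j\bB_su\|
\]
is therefore positive on the unit sphere, where it has a minimum $c>0$.

Fix $i\in\cR$ and $z\in X_i^D$ with $u=z-\theta_s\ne0$. Choose a spreading set $\cS$ with $\|\bC_j\bB_su\|\ge c\|u\|$ for all $j\in\cS$. Let $a_j=\bC_j\bB_su/\|\bC_j\bB_su\|$, and define
\[
p(\zeta)=\prod_{j\in\cS}\frac{a_j^*\bC_j\bB_s(\zeta-\theta_s)}{h\rho}.
\]
Then $p\in\mathbb{P}_D$. By \eqref{eq:bounds}, $|p|\le\delta_{s-1}/\rho$ on $L_j$ for every $j\in\cS\cap\cR$.

Take an $\cS$-ordering from Lemma \ref{lem:order}. We claim that its $m$-th node $j$ has $|p|\le M^{m-1}\delta_{s-1}/\rho$ on $X_j^t$ for all $m\le t\le D$. This is clear if $j\in\cS$. Otherwise, $j$ receives the points of $f+1$ earlier nodes over clean edges. By induction, $|p|\le M^{m-2}\delta_{s-1}/\rho$ at these points, so $|p|\le M^{m-1}\delta_{s-1}/\rho$ on their hulls. Lemma \ref{lem:vote}(b) proves the claim.

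At $\zeta=z$, each factor of $p$ lies between $c\|u\|/(h\rho)$ and $1$. There are at most $D$ factors, so
\[
\Big(\frac{c\|u\|}{h\rho}\Big)^D\le|p(z)|\le M^D\,\frac{\delta_{s-1}}{\rho}.
\]
It follows that $\operatorname{diam}X_i^D\lesssim\rho(\delta_{s-1}/\rho)^{1/D}$.

\textbf{Analysis across epochs.} We have shown that $\delta_s/\rho\lesssim\delta_{s-1}/\rho+(\delta_{s-1}/\rho)^{1/D}$. Since $\delta_0=\epsilon\le\rho$, induction gives $\delta_\nu/\rho\lesssim(\epsilon/\rho)^{\alpha}$ with $\alpha=D^{-\nu}$. The value $\rho'$ of $\rho$ in the next epoch thus satisfies $\rho'\le\Gamma\rho^{1-\alpha}\epsilon^\alpha$ for a constant $\Gamma\ge1$. Equivalently,
\[
\log(\rho'/\epsilon)\le\log\Gamma+(1-\alpha)\log(\rho/\epsilon).
\]
Hence $\limsup\rho\le\Gamma^{1/\alpha}\epsilon$ over the epochs. Within an epoch, \eqref{eq:ball} gives $\|\hat\bx_i[k]-\bP\bx[k]\|\lesssim\rho$. Finally, $(\bI-\bP)\bx[k]$ obeys a stable recursion driven by the noise, so $\limsup_k\|(\bI-\bP)\bx[k]\|\lesssim\epsilon$. Adding the last two bounds proves the theorem. \qed

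\end{document}
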